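# DOMINATOR WIDTH AND THE BOUNDARY OF EXACT SOLVABILITY FOR DEEP SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two incomparable families of Deep Submodular Functions (DSFs) are known to admit exact cardinality-constrained maximization: those of bounded effective treewidth, and disjoint computation trees without a modular tail. We ask which other network architectures are exactly solvable, and answer the question for every minor-closed class. We define the *dominator width* of an architecture. It vanishes on disjoint computation trees, never exceeds effective treewidth, and equals it when the modular tail is full. Bounded dominator width gives a polynomial-time algorithm at any depth. Conversely, every architecture of large dominator width has one of three large minors: a *fan* (one unit with a modular tail), a *comb* (a chain of units, each connected to the output), or a *grid*. Each family is NP-hard, and none can be dropped from the list. Unless P = NP, a minor-closed class is therefore exactly solvable in polynomial time if and only if its dominator width is bounded. The exponent of our algorithm is linear in the width, which is optimal under the Exponential Time Hypothesis.

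## 1 INTRODUCTION

A Deep Submodular Function is computed by a network with nonnegative weights and concave nondecreasing activations (Dolhansky & Bilmes, 2016; Bilmes & Bai, 2017). When a DSF is used for subset selection, its architecture is chosen first and its parameters are learned afterwards. It is therefore useful to know which architectures allow exact maximization whatever parameters are learned.

Anonymous (2027) gives two sufficient conditions. If the effective supports of the units have bounded treewidth, junction-tree dynamic programming (DP) applies. If the network is a tree with disjoint child supports and no modular tail, the budget can be split recursively. The first condition permits overlap but keeps every support small. The second permits large supports but no overlap. That paper shows the two regimes to be incomparable. It also classifies minor-closed families of effective support graphs, but that classification cannot see the second regime, because a deep tree can have a complete support graph.

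This suggests a question. Are the two regimes instances of one principle, and where does exact solvability end? We answer it by classifying the computation graphs themselves.

First, we identify the principle. An input is *private* to a node if all its paths to the output pass through that node. The rest of the network needs to know only how many private inputs are selected, because for a given count it is always best to maximize the node's value. This gives one optimization problem over counts at each node. Dominator width is the largest treewidth among these problems. At width $\omega$ and budget $k$, a network $N$ can be maximized in $O(|N|^2(k+1)^{\omega+3})$ operations. This covers both known regimes, and also networks outside both, such as overlapping windows followed by hierarchical pooling.

Second, we prove an excluded-minor theorem: large dominator width forces a large fan, comb, or grid. This yields a dichotomy for all minor-closed classes of architectures. Fans and combs have treewidth two as undirected graphs, so the treewidth of the network does not determine the boundary.

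Finally, we show that the width must appear in the exponent of the input size. The running time $2^{O(w)}\mathrm{poly}$ available at effective treewidth $w$ has no analogue for dominator width, unless the Exponential Time Hypothesis (ETH) fails.

## 2 PRELIMINARIES

### 2.1 Architectures and DSF maximization

**Definition 2.1** (Architecture)**.** An *architecture* $N$ is a finite simple acyclic digraph with $|N|\ge2$ nodes and a unique sink $o$, the *output*. Its sources form the set $V$ of *inputs*. The other nodes are *hidden*. A *DSF on $N$* is the function $F=z_o$ given, for $A\subseteq V$, by

$$z_i(A)=\mathbf 1[i\in A]\quad(i\in V),\qquad z_v(A)=\varphi_v\Big(\sum_{u\to v}w_{vu}z_u(A)\Big)\quad(v\notin V).$$

Here $w_{vu}\ge0$, each $\varphi_v:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing with $\varphi_v(0)=0$, and $\varphi_o$ is the identity. Arcs from inputs to $o$ form the *modular tail*.

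Write $u\le v$, and call $u$ *upstream* of $v$, if there is a possibly trivial directed path from $u$ to $v$. Put $U(v)=\{u:u\le v\}$ and $U^\circ(v)=U(v)\setminus\{v\}$. Following Anonymous (2027), the *effective support* of $v$ is $E(v)=V\cap U(v)$. The *effective primal graph* joins two inputs when they lie in the effective support of a common hidden node. Its treewidth is the *effective treewidth*.

For a class $\mathcal A$ of architectures, $\mathrm{Max}(\mathcal A)$ is the problem of maximizing $F(A)$ subject to $|A|\le k$. An instance consists of an architecture promised to lie in $\mathcal A$, rational weights, rational piecewise-linear activations, and a budget $1\le k\le|V|$. Its binary length is $L$. Node values have bit length polynomial in $L$, since each is a sum, over paths, of products of distinct parameters.

### 2.2 Architecture minors

**Definition 2.2** (Minor)**.** A *minor* of $N$ is obtained by a sequence of the following operations, merging any parallel arcs.

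(M1) Pass to a subgraph that is an architecture, has the same output, and has no new inputs.

(M2) Contract a hidden node with a single out-neighbor into that out-neighbor.

(M3) Contract a hidden node whose in-neighbors are all inputs, together with those inputs, into one input.

These operations prune the network, absorb a unit into its only consumer, and treat a first-layer group as one item. Each is an ordinary minor operation on the underlying undirected graph. Each also replaces the effective primal graph by a minor of itself: (M1) and (M2) give a subgraph, and (M3) contracts a clique. Restricting either graph to a minor-closed graph family therefore defines a minor-closed class of architectures. Disjoint computation trees, which are the in-trees rooted at $o$, form another such class.

## 3 A COMMON EXACTLY SOLVABLE REGIME

### 3.1 Dominator width

A node $s$ *dominates* $x$ if every path from $x$ to $o$ contains $s$. Let $D(s)$ be the set of nodes dominated by $s$, including $s$ itself. The *private support* of $s$ is $P(s)=V\cap D(s)$.

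Call a node set $U$ *initial* if it contains everything upstream of its members. The *head* of $x\in U$ is the last dominator of $x$ that lies in $U$. The sets $D(s)$, for the heads $s$ of $U$, partition $U$ (Lemma A.1).

**Definition 3.1** (Scope, local graph, and dominator width)**.** The *scope* $K(v)$ is the set of heads in $U(v)$ of the inputs in $E(v)$.

For $v\notin V$, let $X(v)$ be the set of heads of the same inputs in $U^\circ(v)$. Let $C(v)$ consist of the members of $X(v)$ dominated by $v$, and put $B(v)=X(v)\setminus C(v)$. The *local graph* $G_v$ has vertex set $X(v)$. Its edges form a clique on $B(v)$ and a clique on $K(u)$ for each arc $u\to v$. The *dominator width* is

$$\mathrm{dw}(N)=\max_{v\notin V}\mathrm{tw}(G_v).$$

Lemma A.1 gives

$$K(u)\subseteq X(v)\ \ (u\to v),\qquad K(v)\setminus\{v\}=B(v),\qquad P(v)=\bigsqcup_{s\in C(v)}P(s). \tag{1}$$

Thus $E(v)$ splits into the private supports of the members of $K(v)$. Those indexed by $B(v)$ are shared with the rest of the network. Those indexed by $C(v)$ compete for the budget assigned to $v$.

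### 3.2 Dynamic programming over private counts

A *count vector* $b$ on a set of nodes has integer entries $0\le b_s\le\min(k,|P(s)|)$. A set $A$ *has counts $b$* if $|A\cap P(s)|=b_s$ for each of these nodes. Once the counts are fixed, different heads never disagree about which inputs to select.

**Lemma 3.2** (Simultaneous maximizer)**.** *Let $U$ be initial, and let $b$ be a count vector on its heads. Among the sets with counts $b$, one set maximizes $z_s$ for every head $s$ of $U$ at once.*

For a count vector $b$ on $K(v)$, let $Z_v(b)$ be the maximum of $z_v(A)$ over sets with counts $b$. Then $Z_i(b)=b_i$ at an input. Lemma 3.2, applied to $U^\circ(v)$, gives

$$Z_v(b)=\varphi_v\Big(\max_{c}\ \sum_{u\to v}w_{vu}\,Z_u\big((b,c)|_{K(u)}\big)\Big). \tag{2}$$

Here $c$ ranges over the count vectors on $C(v)$ with sum $b_v$. If $P(v)=\emptyset$, then $c$ is empty and no maximization is needed.

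**Algorithm 1** Count DP

1. Set $Z_i(b)=b_i$ for each input $i$.
2. For each remaining node $v$ in topological order, tabulate (2) by junction-tree DP on $G_v$.
3. Return $Z_o(k)$.

**Theorem 3.3** (Exact optimization at bounded dominator width)**.** *Given tree decompositions of the local graphs, each of width at most $\omega$ and with at most $|N|$ bags, an optimal set can be found with $O(|N|^2(k+1)^{\omega+3})$ arithmetic operations, table accesses, and activation evaluations. Consequently $\mathrm{Max}(\mathcal A)$ is solvable in polynomial time whenever $\mathcal A$ has bounded dominator width.*

The proof, in Section A, uses only that the activations are nondecreasing.

### 3.3 The two known regimes as extreme cases

**Proposition 3.4.** *(a) Dominator width is at most effective treewidth. Equality holds if every input has an arc to the output.*

*(b) Disjoint computation trees without a modular tail have dominator width zero. Every DSF on an architecture of width zero can be represented by such a tree.*

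The regimes differ in how much is private. In a tree, every effective support is private. With a full modular tail, no hidden node has a private input. Architectures between these extremes can also have small width.

**Example 3.5** (Overlapping windows with hierarchical pooling)**.** Take inputs $x_0,\dots,x_n$ and one hidden node for each window $\{x_{j-1},x_j\}$. Combine adjacent runs of windows by any binary tree of hidden nodes, whose top node feeds $o$. Sibling supports overlap, and the effective treewidth is $n$.

Suppose $v$ combines nodes $u,u'$ with supports $\{x_a,\dots,x_c\}$ and $\{x_c,\dots,x_b\}$. Then

$$K(u)\subseteq\{x_a,u,x_c\},\qquad K(u')\subseteq\{x_c,u',x_b\},\qquad B(v)\subseteq\{x_a,x_b\}.$$

Attaching the first two triples to the bag $\{x_a,x_c,x_b\}$ shows that $\mathrm{tw}(G_v)\le2$. The remaining local graphs have at most two vertices, so the dominator width is at most two.

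## 4 THE BOUNDARY OF EXACT SOLVABILITY

### 4.1 Three obstructions

For a graph $H$ without isolated vertices, let $N(H)$ have one input per vertex and one hidden node per edge. Each hidden node reads the two endpoints of its edge and feeds $o$.

**Definition 4.1** (Fans, combs, and grids)**.** Let $m\ge2$.

- The *fan* $\mathsf{Fan}_m$ has inputs $x_1,\dots,x_m$, one hidden node $g$, and arcs $x_i\to g$, $x_i\to o$, and $g\to o$.
- The *comb* $\mathsf{Comb}_m$ has inputs $x_1,\dots,x_m$, a path $g_1\to\dots\to g_m$ of hidden nodes, and arcs $x_i\to g_i$ and $g_i\to o$.
- The *grid* $\mathsf{Grid}_m$ is $N(H)$ for the $m\times m$ grid graph $H$.

The local graph $G_o$ is complete on $m$ vertices in the first two cases and equals $H$ in the third. All three families therefore have unbounded width. They are the only reasons for width to be large.

**Theorem 4.2** (Excluded-minor theorem)**.** *(a) Taking a minor does not increase dominator width.*

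*(b) For every $m\ge2$ there is $\omega_m$ such that every architecture with $\mathrm{dw}(N)>\omega_m$ has $\mathsf{Fan}_m$, $\mathsf{Comb}_m$, or $\mathsf{Grid}_m$ as a minor.*

Part (a) is proved in Section B and part (b) in Section C. If some scope is large, we extract many disjoint pieces of the network, each with its own input and two exits. Ordering the pieces between their exits produces a comb or a fan. If all scopes are small, we pass to a minor whose effective primal graph has bounded degree and large treewidth. The induced-wall theorem of Korhonen (2023) then leads to a grid.

No family can be omitted. Each of the following properties is preserved by (M1)–(M3), holds throughout one family, and fails in the other two for $m\ge3$:

- Fans: there is at most one hidden node.
- Combs: each hidden node has at most one in-neighbor that is not an input of out-degree one.
- Grids: each hidden node has effective support of size at most two.

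### 4.2 The dichotomy

**Theorem 4.3** (Architecture dichotomy)**.** *For a minor-closed class $\mathcal A$ of architectures, the following are equivalent:*

*(i) $\mathcal A$ has bounded dominator width;*

*(ii) for some $m$, $\mathcal A$ contains none of $\mathsf{Fan}_m$, $\mathsf{Comb}_m$, and $\mathsf{Grid}_m$.*

*If they hold, $\mathrm{Max}(\mathcal A)$ is solvable in polynomial time. Otherwise it is NP-hard, even when every activation is the identity or a cap $t\mapsto\min(t,\theta)$.*

The proof is in Section D. By Theorem 4.2(a), each class $\{N:\mathrm{dw}(N)\le\omega\}$ is minor-closed. Unless P = NP, every tractable minor-closed class is contained in one of them. The same dichotomy holds for arbitrary nondecreasing piecewise-linear activations, so concavity does not move the boundary.

### 4.3 Necessary dependence on width

**Theorem 4.4** (Optimal order of the exponent)**.** *Under ETH, exact maximization has no algorithm with running time $f(\omega)L^{o(\omega)}$, where $\omega=\mathrm{dw}(N)$ and $f$ is any computable function. This holds already with two hidden layers.*

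A private count acts as a variable with a large domain, and so can name a vertex of a graph. Section E uses this to reduce from Clique.

## 5 RELATED WORK

**Optimization of DSFs.** Bai et al. (2018) give approximation algorithms based on the concave extension. The closest work to ours is Anonymous (2027). Theorem 3.3 extends the polynomial-time solvability established in its Theorem 4.1 and Corollary 4.3, although its specialized algorithms are faster within their regimes. Theorem 4.3 extends the classification in its Corollary I.2 from support graphs to architectures. We reuse its budget-indexed junction-tree recursion and its Vertex Cover reduction. Hardness of maximizing one concave unit plus a linear term is known (Ahmed & Atamtürk, 2011), and our fan reduction is a variant of that idea.

**Necessity of treewidth.** Treewidth governs structural tractability for bounded-arity constraint satisfaction, up to homomorphic equivalence (Grohe, 2007), and for graphical models (Chandrasekaran et al., 2008). It also suffices for optimization over monotone Boolean circuits (see, e.g., Sun et al., 2024). A DSF node can take exponentially many values, which accounts for the two additional obstructions of treewidth two.

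**Dominators.** Our domination relation is the postdominance of compiler theory, and scopes are closely related to iterated dominance frontiers (Cytron et al., 1991). Decomposition at nodes that isolate a subnetwork appears in circuit testing (Seth & Agrawal, 1989) and fault-tree analysis (Dutuit & Rauzy, 1996). The two-coloring in Section C.1 is the acyclic case of the low-high orders and divergent spanning trees of Georgiadis & Tarjan (2016).

## 6 CONCLUSION

Bounded effective treewidth and disjoint composition are two extremes of bounded dominator width. For minor-closed classes, this condition marks the full extent of polynomial-time exact maximization, unless P = NP. Some closure hypothesis is needed, since exponential padding makes any class tractable. The classification concerns supplied architectures with binary-encoded parameters. The fan and comb reductions use large numbers, so the boundaries for approximation and for unary weights may differ. We leave these open.

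## A PROOFS FOR SECTION 3: THE COUNT DP

### A.1 Heads and scopes

For $v\notin V$ and $i\in E(v)$, write $h_v(i)$ for the head of $i$ in $U^\circ(v)$.

**Lemma A.1.** *(a) For an initial set $U$, the sets $D(s)$ of its heads partition $U$. Every arc leaving $D(s)$ starts at $s$.*

*(b) If $u\to v$, then $u$ is a head of $U^\circ(v)$ and $K(u)=h_v(E(u))$. Moreover,*

$$C(v)=h_v(P(v)),\qquad B(v)=h_v(E(v)\setminus P(v))=K(v)\setminus\{v\}.$$

*Proof.* (a) Domination is transitive. The dominators of $x$ lie on a common path, so they are linearly ordered by $\le$. If $d<d'$ both dominate $x$, then $d'$ dominates $d$: any path from $d$ to $o$ can be prefixed by a path from $x$ to $d$, and this prefix avoids $d'$. Hence the heads are exactly the nodes of $U$ with no other dominator in $U$, and each $x\in U$ is dominated by exactly one head. Also $D(s)\subseteq U(s)\subseteq U$.

If $x\in D(s)\setminus\{s\}$ and $x\to y$, then every path from $y$ to $o$ must contain $s$. Thus $y\in D(s)$.

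(b) A path from $u$ to $o$ that begins with $u\to v$ meets $U^\circ(v)$ only in $u$, so $u$ is a head. Let $i\in E(u)$, and take a path from $i$ to $o$ through this arc. Every dominator of $i$ in $U^\circ(v)$ lies on this path no later than $u$. So $i$ has the same head in $U^\circ(v)$ as in $U(u)$.

By the argument in (a), $v$ dominates $i\in E(v)$ if and only if it dominates $h_v(i)$. In that case the head of $i$ in $U(v)$ is $v$, and otherwise it is $h_v(i)$. This proves the remaining identities, and (1) follows. □

### A.2 Correctness and complexity

*Proof of Lemma 3.2.* By Lemma A.1(a), every arc entering $D(s)$ starts at a head earlier than $s$. Thus $z_s(A)$ is a function of $A\cap P(s)$ and of the values at earlier heads, and it is nondecreasing in those values.

Process the heads in topological order. At $s$, choose $A\cap P(s)$ of size $b_s$ to maximize $z_s$, given the earlier choices. Let $A'$ have the same counts, and assume inductively that $A$ gives each earlier head a value at least as large as $A'$ does. Replacing the earlier values under $A'$ by those under $A$ cannot decrease $z_s$. Neither can then replacing $A'\cap P(s)$ by $A\cap P(s)$. Hence $z_s(A')\le z_s(A)$. □

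*Proof of Theorem 3.3.* By (1), a set has counts $b$ on $K(v)$ exactly when it has counts $(b|_{B(v)},c)$ on $X(v)$ for some $c$ allowed in (2). Fix $c$. For $u\to v$, the value $z_u$ depends only on the private supports indexed by $K(u)\subseteq X(v)$. Its maximum under these counts is therefore $Z_u((b,c)|_{K(u)})$. All such $u$ are heads of $U^\circ(v)$, so by Lemma 3.2 one set attains all these maxima. Since the weights are nonnegative and $\varphi_v$ is nondecreasing, (2) follows. We have $K(o)=\{o\}$ and $P(o)=V$, and $F$ is monotone, so the optimum is $Z_o(k)$.

To tabulate (2), root the decomposition of $G_v$ at a bag containing the clique $B(v)$. Assign each summand to a bag containing its clique $K(u)$. Charge each $s\in C(v)$ to the highest bag containing it. For each bag, each count vector on that bag, and each $0\le j\le k$, store the best sum of the summands assigned within its subtree, subject to the counts charged there summing to $j$. Infeasible entries are $-\infty$.

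A child table is merged into its parent by maximizing out the vertices absent from the parent and taking a max-plus convolution in $j$. This is valid because different child subtrees share only vertices of the parent bag. At the root, fix the counts on $B(v)$, maximize over the others, and read the entry $j=b_v$, or $j=0$ if $P(v)=\emptyset$.

Each merge costs $O((k+1)^{\omega+3})$, and loading one summand costs $O((k+1)^{\omega+1})$. There are at most $|N|$ of each per node, which gives the stated bound.

To recover a set, start from $b_o=k$ and visit the non-input nodes in reverse topological order. When $v$ is reached, the counts on $K(v)$ are already fixed, by (1). Choose a maximizing $c$ in (2). No count is assigned twice, because $s\in C(v)$ only if $v$ is the first dominator of $s$ after $s$. Select the inputs of count one. By (1), this set has all the chosen counts, and induction in topological order shows that it attains the corresponding entry of every table.

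Finally, the local graphs can be built in polynomial time by reachability tests. For fixed $\omega$, their decompositions can be found in polynomial time (Bodlaender, 1996). □

### A.3 Proof of Proposition 3.4

(a) Fix $v$ and choose one input from each $P(s)$, $s\in X(v)$. These inputs are distinct. An edge of $G_v$ comes either from $K(u)$ with $u$ hidden or from $B(v)$ with $v$ hidden, since inputs have singleton scopes and $B(o)=\emptyset$. In both cases the two chosen inputs share the effective support of a hidden node. Thus $G_v$ is isomorphic to a subgraph of the effective primal graph. If every input has an arc to $o$, then $h_o(i)=i$ for all $i$, and $G_o$ is the effective primal graph.

(b) In an in-tree, $K(u)=\{u\}$ for every $u$, so all local graphs are edgeless.

Conversely, suppose the width is zero, so that all scopes are singletons. For $s\in X(v)$ we then have $K(s)=\{s\}$, hence $E(s)=P(s)$. These supports are pairwise disjoint. If $u\to v$ and $K(u)=\{s\}$, all inputs upstream of $u$ lie in $D(s)$. By Lemma A.1(a), $z_u$ is a normalized concave nondecreasing function of $z_s$. Grouping the in-neighbors of $v$ by $s$ gives

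$$z_v=\varphi_v\Big(\sum_{s\in X(v)}\psi_s(z_s)\Big)$$

for admissible activations $\psi_s$. Induction yields a disjoint computation tree. □

## B MINOR MONOTONICITY

*Proof of Theorem 4.2(a).* Primes denote objects after one operation. We use Lemma A.1(b) throughout.

**(M1).** Every $N$-dominator of a node of $N'$ survives and still dominates it. Fix a non-input node $v$ of $N'$ and an input $i\in E'(v)$. The node $h_v(i)$ lies on every path from $i$ to $v$, so it is still upstream of $v$. Its new head is $h'_v(i)$. Hence $h_v(i)\mapsto h'_v(i)$ is a well-defined map from a subset of $X(v)$ onto $X'(v)$.

Inputs with the same new head reach a common in-neighbor of $v$. Each fiber of the map is therefore a clique of $G_v$. Also $E'(u)\subseteq E(u)$ and $E'(v)\setminus P'(v)\subseteq E(v)\setminus P(v)$, so each edge of $G'_v$ comes from an edge of $G_v$. Thus $G'_v$ is a minor of $G_v$.

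**(M2).** Let $x$ be contracted into $y$. Reachability and domination among the other nodes are unchanged. Since $y$ dominates $x$, the only set $U(v)$ or $U^\circ(v)$ with $v\ne x$ in which $x$ is a head is $U^\circ(y)$. So all surviving scopes are unchanged, and so are all surviving local graphs except $G_y$.

The graph $G'_y$ has vertex set $(X(y)\setminus\{x\})\cup C(x)$ and is a subgraph of $G_x\cup G_y$. These two graphs intersect in $B(x)$, which is a clique in both. Gluing their decompositions along this clique gives $\mathrm{tw}(G'_y)\le\max(\mathrm{tw}(G_x),\mathrm{tw}(G_y))$.

**(M3).** Let $g$ have in-neighbor set $I\subseteq V$, and let $J=I\cup\{g\}$ become the input $g^*$. No arc enters $J$. Reachability and domination outside $J$ are therefore unchanged, and inputs outside $I$ keep their heads.

Fix a non-input node $v\notin J$, and put $Y=h_v(I\cap E(v))$. If $Y$ is empty, then $G'_v=G_v$, so assume it is not. The set $Y$ is a clique. Indeed, if $g<v$, all of $I$ reaches one in-neighbor of $v$. Otherwise $v$ dominates no member of $I$, and $Y\subseteq B(v)$.

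Any dominator of $i\in I$ other than $i$ also dominates $g$. Hence $Y$ has at most one member outside $J$. If it has one, then $g<v$ and this member is the head $d$ of $g$ in $U^\circ(v)$. If $Y=\{d\}$, then $d$ dominates all of $J$, it is the head of $g^*$, and $G'_v=G_v$.

In the remaining case $Y\cap J\ne\emptyset$, and $g^*$ is its own head. Contract the clique $Y\cap J$ of $G_v$ to $g^*$. It suffices to check that, whenever a defining clique of $G'_v$ contains $g^*$, the corresponding old clique meets $Y\cap J$.

- Suppose $g^*\in K'(u)$ with $u\notin J$. Some $i\in I$ reaches $u$, so $h_v(i)\in K(u)$. Either $h_v(i)\in J$, or $d\le u$ and then $Y\subseteq K(u)$.
- Suppose $g^*\in B'(v)$. If $g\not<v$, we already have $Y\subseteq B(v)$. Otherwise take $i\in I$ not dominated by $v$, so that $h_v(i)\in B(v)$. Either $h_v(i)\in J$, or $d\in B(v)$. In the latter case $v$ dominates nothing upstream of $d$, and again $Y\subseteq B(v)$.

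Thus $G'_v$ is a minor of $G_v$. □

## C FINDING A FAN, A COMB, OR A GRID

Theorem 4.2(b) follows from Lemmas C.1 and C.3 with $p=m^{2m}$.

### C.1 Large scopes

**Lemma C.1.** *If a hidden node $u$ has $|K(u)|>m^{2m}$, then $N$ has $\mathsf{Fan}_m$ or $\mathsf{Comb}_m$ as a minor.*

*Proof.* All heads in this proof are heads of $U(u)$. Let $R_o$ be the complement of $U(u)$. For a head $s$, call another head $t$ a *target* of $s$ if $s$ has an arc into $D(t)$. Call $o$ a target if $s$ has an arc into $R_o$. Every target of $s$ comes after $s$ in topological order.

Each head $s\ne u$ has at least two targets. It has some target $t\le u$, since it reaches $u$. If this were its only target, then $t$ would dominate $s$, and $s$ would not be a head.

*Step 1: disjoint cells with two exits.* Place one token on each node of $K(u)\cup\{u,o\}$. The tokens on $u$ and $o$ never move. Visit the other heads in topological order. If the current head holds a token and has an unoccupied target, move the token there. Otherwise leave any token on it in place permanently.

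Tokens leave only visited nodes and enter only unvisited ones, so their trails are disjoint. When a token stops at $s$, two targets of $s$ hold two different tokens. Both of these finish after $s$ in topological order.

The *cell* of a token is the union of the sets $D(s)$ along its trail, and the *root* of the cell is the token's final position. The exception is the token on $o$, whose cell is $R_o$. Write $R_u=D(u)$, and call the cells other than $R_u$ and $R_o$ *ordinary*.

The cells are disjoint, and at least $m^{2m}$ are ordinary. Each ordinary cell contains an input, because its trail starts in $K(u)$. Its root has arcs into two distinct cells with later roots. Fix two such arcs as its *exits*. Give $R_u$ one exit, an arc from $u$ into $R_o$.

Every node of a cell reaches the root within the cell. Fix a spanning in-tree in each cell. Below, keeping an input or an entering arc includes keeping the tree path from it to the root. If an arc enters a cell other than $R_o$, the root of that cell is hidden.

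*Step 2: coloring the exits.* Give $R_u$ height $0$ and $R_o$ height $1$. In reverse topological order of roots, give each ordinary cell a new real height strictly between the heights of the two cells entered by its exits. Color the exit to the lower cell blue and the other exit red. Blue paths descend to $R_u$, and red paths ascend to $R_o$. We extend a complete blue path to $R_o$ through the exit of $R_u$.

*Step 3: a long monochromatic path gives a comb.* Suppose ordinary cells $R_0,\dots,R_m$ form a monochromatic path. For $1\le j\le m$, follow the other color from $R_j$ until $R_o$ is reached. This path avoids the earlier cells $R_i$ by acyclicity, and the later ones by height.

Keep these $m$ paths, the exits joining $R_1,\dots,R_m$, and one input in each of $R_1,\dots,R_m$. This is an application of (M1). The roots of these $m$ cells are hidden. Every other retained hidden node has out-degree one, and contracting those nodes by (M2) leaves $\mathsf{Comb}_m$.

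*Step 4: otherwise there is a fan.* Now every monochromatic path contains at most $m$ ordinary cells. The blue exits form a tree of depth at most $m$ rooted at $R_u$. Since

$$\sum_{j=1}^m(m^2-1)^j<m^{2m},$$

some cell $R$ has at least $m^2$ blue children. Among them, choose $Y_1,\dots,Y_m$ with the same red distance to $R_o$.

The red path from $Y_j$ avoids the other $Y_i$, because the red distance decreases along it. All these red paths lie strictly above $R$, while the blue path from $R$ to $R_u$ does not rise above $R$.

Keep one input in each $Y_j$, its blue exit into $R$, and its red path. Keep also the extended blue path from $R$. Contract the retained path inside each $Y_j$ to an input $x_j$ by (M3). Then contract every hidden node except the root $g$ of $R$ by (M2). The remaining arcs are $x_j\to g$, $x_j\to o$, and $g\to o$, which form $\mathsf{Fan}_m$. □

### C.2 Small scopes

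We use two published results. A *wall* is a subdivision of the standard hexagonal wall. Walls have maximum degree three and no triangles, and a sufficiently large wall has any prescribed planar graph as a minor.

- For every $r$, every graph of sufficiently large treewidth contains an $r\times r$ wall as a subgraph (Robertson & Seymour, 1986).
- For every $r$ and $\Delta$, every graph of maximum degree at most $\Delta$ and sufficiently large treewidth contains an $r\times r$ wall, or the line graph of one, as an induced subgraph (Korhonen, 2023, Corollary 1).

**Lemma C.2.** *If $H'$ is a minor of $H$ and neither has isolated vertices, then $N(H')$ is a minor of $N(H)$.*

*Proof.* By (M1), restrict to a subgraph of $H$ that contracts to $H'$. To contract an edge, apply (M3) to its hidden node. Then delete the resulting arc from the new input to $o$, and any duplicate hidden nodes. □

**Lemma C.3.** *For all $p$ and $m$ there is $t$ with the following property. If $|K(u)|\le p$ for every hidden node $u$ and $\mathrm{dw}(N)>t$, then $N$ has $\mathsf{Grid}_m$ as a minor.*

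*Proof.* Here "large" means as large as required in terms of $p$ and $m$, by the choice of $t$. Take $v$ with $\mathrm{tw}(G_v)>t$. Since $|B(v)|\le p$, the graph $G_v-B(v)$ contains a large wall $W$.

*Step 1: small effective supports.* For each vertex $s$ of $W$, choose an input $i_s\in P(s)$. Each edge $ss'$ of $W$ lies in $K(u)$ for some hidden in-neighbor $u$ of $v$. For this edge, keep a path from $i_s$ to $u$, a path from $i_{s'}$ to $u$, and the arc $u\to v$. Let $\mathcal P$ be the family of all these paths. Keep also one path from $v$ to $o$, and contract it into $o$. Call the resulting minor $N_1$.

The effective primal graph $\Gamma$ of $N_1$ contains a copy of $W$. Every hidden node of $N_1$ is upstream of one of the nodes $u$ above. The chosen inputs upstream of $u$ have distinct heads in $K(u)$. Hence every hidden node of $N_1$ has effective support of size at most $p$.

*Step 2: bounded degree.* Work in $N_1$. Each input starts at most three paths of $\mathcal P$. For a hidden node $x$, any path of $\mathcal P$ meeting $U(x)$ starts in $E(x)$, so at most $3p$ paths meet $U(x)$. Taking $x$ to be the last node of a path shows that the intersection graph of $\mathcal P$ has maximum degree less than $3p$.

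The paths meeting $U(x)$ cover all nodes and arcs of this connected subgraph. They therefore form a connected set of size at most $3p$ in the intersection graph. If two inputs are adjacent in $\Gamma$, their paths are thus at distance less than $3p$. So $\Gamma$ has maximum degree at most $(3p)^{3p}$.

*Step 3: an induced wall.* By Korhonen's theorem, there is a set $S$ of inputs such that $\Gamma[S]$ is a large wall or the line graph of one. In the second case, pass to a large subwall whose degree-three vertices are pairwise at distance at least three. Its line graph is still induced. The triangles of this line graph are vertex-disjoint, and contracting them gives a large wall. Contracting edges within them creates no new triangle.

In either case, delete the inputs outside $S$ and the nodes not reachable from $S$. The effective primal graph is now $\Gamma[S]$. Each effective support of a hidden node is a clique, hence a vertex, an edge, or a triangle.

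*Step 4: one hidden layer.* While some hidden node $x$ has $|E(x)|\in\{1,3\}$, apply (M3) to a topologically first hidden node upstream of $x$. This either leaves the effective primal graph unchanged or contracts all or part of a triangle. Each step removes a hidden node, so the process terminates. The final effective primal graph $H$ is connected and still contracts to a large wall. Every remaining hidden node has effective support of size exactly two.

An arc between hidden nodes now joins nodes with the same effective support. For each edge $ij$ of $H$, a topologically first hidden node with support $\{i,j\}$ has exactly $i$ and $j$ as in-neighbors. Keep this node, its two incoming arcs, and one path from it to $o$. The paths for different edges meet only at $o$, and contracting their interiors gives $N(H)$. Since $H$ has the $m\times m$ grid as a minor, Lemma C.2 completes the proof. □

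## D PROOF OF THE DICHOTOMY

*Proof of Theorem 4.3.* The three families have unbounded width, so (i) implies (ii). Theorem 4.2(b) gives the converse, and Theorem 3.3 gives the algorithm.

Suppose (ii) fails. Then $\mathcal A$ contains arbitrarily large members of one family. Smaller members are minors of larger ones, so $\mathcal A$ contains that entire family.

**Fans.** Given positive integers $a_1\le\dots\le a_m$, a target $T$, and $k$, it is NP-complete to decide whether some $k$ of the integers sum to $T$. This includes Partition with equal cardinalities (Garey & Johnson, 1979, problem SP12). Put $M=a_m$ and $a(A)=\sum_{i\in A}a_i$, and define

$$F(A)=2\min(a(A),T)+\sum_{i\in A}(M-a_i)=M|A|+T-|a(A)-T|. \tag{3}$$

This is a DSF on $\mathsf{Fan}_m$. Its maximum over $|A|\le k$ equals $Mk+T$ exactly on yes-instances.

**Combs.** We realize the same function. Put $r_j=M/a_j-1$, so that $r_1\ge\dots\ge r_m=0$. For $j<m$, let $g_j$ compute the prefix sum $a(A\cap\{1,\dots,j\})$, with output weight $r_j-r_{j+1}\ge0$. Let $g_m$ compute $\min(a(A),T)$, with output weight $2$. The prefix sums give input $i$ the total coefficient $a_ir_i=M-a_i$. The output is therefore (3).

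**Grids.** Every planar graph is a minor of a grid. By Lemma C.2, $\mathcal A$ contains $N(H)$ for every planar $H$ without isolated vertices. With unit weights and unit caps, its DSF counts the edges covered by $A$. Maximizing it decides planar Vertex Cover, which is NP-complete (Garey & Johnson, 1979). □

## E WIDTH LOWER BOUND

*Proof of Theorem 4.4.* Under ETH, no $f(t)q^{o(t)}$ algorithm decides whether a $q$-vertex graph has a clique of size $t$ (Chen et al., 2006). Number the vertices $0,\dots,q-1$, and take integer variables $y_1,\dots,y_t\in[0,q-1]$.

For every $i<j$ and every ordered nonadjacent pair $(a,b)$, including $a=b$, introduce a fresh binary variable $\sigma$. With $c=qa+b$, impose

$$(c+1)\sigma\ \le\ qy_i+y_j\ \le\ c-1+q^2\sigma.$$

Some value of $\sigma$ satisfies both inequalities exactly when $qy_i+y_j\ne c$, that is, when $(y_i,y_j)\ne(a,b)$. The system is thus feasible exactly when the graph has a $t$-clique.

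For each variable $y$ of the system, with range $[0,r_y]$, create two identity-activation nodes $y^+$ and $y^-$. Each sums $r_y$ inputs of its own. Add the inequality $y^++y^-\ge r_y$. Write each original inequality as a lower bound on a linear form. Substitute $y^+$ for $y$ where its coefficient is positive, and $r_y-y^-$ where it is negative.

Every inequality now reads $\ell_j\ge\theta_j$, where $\ell_j$ is a nonnegative combination of at most three nodes. Discard those with $\theta_j\le0$, and set

$$F=\sum_y(y^++y^-)+\sum_j\min(\ell_j,\theta_j),\qquad k=\sum_y r_y.$$

Under this budget, the added inequalities force $y^++y^-=r_y$ for every $y$. Hence the optimum equals $k+\sum_j\theta_j$ exactly when the system is feasible.

Each node $y^\pm$ has an arc to $o$, so these nodes are the vertices of $G_o$. Deleting the $2t$ nodes $y_i^\pm$ leaves a matching, so $\mathrm{tw}(G_o)\le2t+1$. Every other local graph is edgeless or has at most three vertices. The instance has size polynomial in $q$ and dominator width at most $2t+1$. An $f(\omega)L^{o(\omega)}$ algorithm would therefore contradict ETH. □
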